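# Tight Worst-Case Bounds for Quantity-based and Weight-Volume-based Air Cargo Pricing under Linear Penalties

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much revenue can be lost by aggregating the state in the single-leg air cargo pricing model of Du, He, and Lin (2024). Weights and volumes are nonnegative, have arbitrary distributions with finite means, and are revealed at departure. Overbooking penalties are linear. Let $H$ bound the cost of exceeding either capacity by 100%, in units of the optimal expected revenue. Prices that ignore the state lose a factor $\Theta(H)$ in the worst case. We prove that a price schedule fixed in advance, together with one limit on the number of bookings, loses only a factor $O(\log H/\log\log H)$, for any number of cargo types. We then construct instances on which this order cannot be improved by tracking expected weight and volume, variances, or any fixed number of moments. These instances have stationary demand and a vanishing coefficient of variation, and earning a constant fraction of their optimal revenue requires $H^{\Omega(1)}$ memory states. The best quantity-based and the best weight-volume-based strategies therefore have the same worst-case ratio, $\Theta(\log H/\log\log H)$. The upper bound is an existence result with a large absolute constant.

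## 1. Introduction

An airline sells cargo space before it knows exactly what it will carry. A booking has a type, which specifies a distribution of weight and volume, and the actual values appear only when the shipment is delivered. Any excess over capacity is unloaded at a cost. The state of the resulting revenue management (RM) problem lists the accepted bookings of every type, so exact dynamic pricing is impractical when there are many types.

The usual response is to aggregate the state. Du, He, and Lin (2024), hereafter DHL, propose four methods. Their quantity-based methods, PQ and AQ, retain the number of accepted bookings. Their weight-volume-based methods retain the expected load (WV), or the expected load adjusted by standard deviations (WVS). DHL bound the additive loss of WV by a quantity proportional to the penalty rates. In their experiments the richer states usually perform better, and all four methods deteriorate as the penalty rises.

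This leaves open whether the deterioration comes from the particular pricing formulas or from the information that aggregation discards. We answer the worst-case form of this question by optimizing over all strategies that use a given state. We assume nonnegative sizes and linear penalties. The parameter $H$ bounds the cost of one full flight of excess load, divided by the optimal revenue. The paper makes three contributions.

- **A guarantee for counting.** Every instance has a strategy that follows a fixed price schedule, closes after a fixed number of bookings, and earns an $\Omega(\log\log H/\log H)$ fraction of the optimum (Theorem 1). The bound does not depend on the number of types, their heterogeneity, or the horizon. Without the count, the worst-case fraction is $\Theta(1/H)$ (Proposition 1).
- **A matching lower bound for moments.** On suitable instances, no strategy based on a fixed number of moments of the accepted bookings does better in order (Theorem 2 and Corollary 1). This covers PQ, AQ, WV, WVS, and every other pricing rule on their state spaces.
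- **A lower bound for arbitrary aggregation.** On the same instances, a strategy with $M$ freely designed memory states earns $O(\log M/\log\log M)$, while the optimum has order at least $\log H/\log\log H$.

Section 2 discusses related work and Section 3 states the model. Section 4 gives the guarantees for quantity-based pricing, and Section 5 gives the lower bounds. Section 6 concludes. All proofs are in the Appendix.

## 2. Literature Review

Amaruchkul, Cooper, and Gupta (2007) formulated single-leg cargo capacity control with sizes revealed at departure, and derived heuristics and bounds from lower-dimensional problems. Huang and Chang (2010) developed a further approximation for that setting. DHL made prices the decisions. Their Theorem 2 bounds the loss of WV, without discretization error, by a sum of penalty rates multiplied by standard deviations of the load. When penalties are large, this bound can exceed the optimal revenue.

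A second line of work fixes the products and lets demand and capacity grow. For pricing with deterministic consumption, Gallego and van Ryzin (1994), Jasin (2014), and Wang and Wang (2020) obtained square-root, logarithmic, and constant losses under regularity conditions. Freund and Zhao (2022) obtained constant loss for capacity control with no-shows. They also showed that one particular aggregation by the number of bookings has linear loss. The constants in these results depend on the products, whereas our bounds are uniform over them.

The closest worst-case results concern the static stochastic knapsack problem. For sizes taking the value zero or one other value, Kleinberg, Rabani, and Tardos (2000) gave an $O(\log(1/p))$-approximation at overflow probability $p$. Bhalgat, Goel, and Khanna (2011) and Li and Yuan (2013) treated general distributions by relaxing the capacity. De (2018) kept the capacity exact and used moment matching for several families of distributions, with an additive relaxation of the overflow probability. These papers study the computation of a fixed set of items. We study the information needed by a dynamic strategy, with general distributions and no relaxation. We know of no earlier tight bound for that question.

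Several of our tools come from other work. We use the ironed virtual values of Myerson (1981), as in the posted-price analysis of Chawla et al. (2010), and the threshold argument of Samuel-Cahn (1984). Treating large values separately and concentrating the rest is familiar from prophet inequalities (e.g., Rubinstein 2016). Describing a set of items by a compound Poisson law follows Li and Yuan (2013), and geometric breakpoints for convex functions appear in Halman et al. (2009). Our tree of requests is related to the examples of Babaioff, Immorlica, and Kleinberg (2007) and Gupta, Nagarajan, and Singla (2017), in which the feasible sets or the objective can be chosen freely. The main new steps here are a Poisson comparison that is valid at exact capacity, and a realization of the tree by one weight capacity with identical moments.

## 3. Problem Statement

### 3.1. Preliminaries

There are $m$ booking types and periods $t=0,\dots,T-1$. Independently across periods, at most one request arrives, and it has type $i$ with probability $m_t^i$. Its reservation price is nonnegative, with finite mean and continuous distribution function $F_t^i$. The airline sees the type and quotes a price $r\in[0,\infty]$ per unit of chargeable weight. The customer books if her reservation price is at least $r$.

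A type $i$ booking has weight and volume distributed as $(W_i,V_i)$. Both are nonnegative with finite means, and they may be dependent. Given the types, the sizes of different bookings are independent of each other and of everything observed during sales. A sale at price $r$ has expected fare $rQ_i$, where $Q_i=E\max\{W_i,V_i/\gamma\}$ and $\gamma>0$ is the volumetric conversion factor.

The capacities are $C_w,C_v>0$. At departure, each unit of excess weight costs $h_w\ge0$, and each unit of excess volume costs $h_v\ge0$.

### 3.2. Model Formulation

Let $\mathbf x\in\mathbb N^m$ count the accepted bookings of each type. The optimal value function satisfies

$$V_t(\mathbf x)=V_{t+1}(\mathbf x)+\sum_{i=1}^m\sup_r\; m_t^i\,(1-F_t^i(r))\big(rQ_i-V_{t+1}(\mathbf x)+V_{t+1}(\mathbf x+\mathbf e_i)\big),$$

where $-V_T(\mathbf x)$ is the expected penalty. Revenue always means expected fares minus expected penalties. Write $\mathrm{OPT}=V_0(\mathbf 0)$ and assume $\mathrm{OPT}>0$. The *penalty scale* of an instance is

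$$\frac{\max\{h_wC_w,\;h_vC_v\}}{\mathrm{OPT}}.$$

In the notation of DHL's experiments, this equals $pf\cdot(C/D)$ times the ratio of total expected willingness to pay to $\mathrm{OPT}$.

We consider four nested classes of strategies. In each, prices may depend arbitrarily on the instance, the period, and the type of the current request.

1. A *static* strategy uses no other information.
2. A *booking-limit* strategy follows static prices until $R\in\{1,2,\dots,\infty\}$ bookings have been accepted, and then closes sales.
3. A *quantity-based* strategy may use the number of accepted bookings.
4. A *moment-based strategy of order $k\ge1$* may use, for each accepted booking, its period and all moments of its weight and volume up to order $k$.

PQ and AQ are quantity-based. WV and WVS are moment-based of order two, for every grid and every value of the coefficient $\theta$.

For a class $\mathcal C$, let $\rho_{\mathcal C}(H)$ be the supremum, over instances with penalty scale at most $H$, of $\mathrm{OPT}$ divided by the supremum of the revenues attainable in $\mathcal C$.

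## 4. Quantity-based Pricing

In this section the penalty scale is at most $H\ge1$, and money is scaled so that $\mathrm{OPT}=1$. Section 4.1 converts pricing into a selection problem and settles the static case. Section 4.2 adds a booking limit.

### 4.1. Pricing without a State

For $d\in\{w,v\}$, put $H_d=h_dC_d$ and call $d$ *hard* if $H_d>1/4$. Let $Y_{i,d}$ be the size of type $i$ in dimension $d$. Charge each booking the cost

$$c_i=\sum_{d\text{ hard}}h_dE(Y_{i,d}-C_d)^++\sum_{d\text{ not hard}}h_dEY_{i,d}.$$

We identify requests with their periods. If request $t$ has type $i$, let $X_{t,d}$ be its capped relative size, distributed as $\min\{Y_{i,d}/C_d,1\}$. For a set $S$ of requests, define

$$P(S)=\sum_{d\text{ hard}}H_d\,E\Big(\sum_{t\in S}X_{t,d}-1\Big)^+,$$

where the expectation is over sizes only.

Call $rQ_i-c_i$ the *net fare* of a sale. Let $g_t^i(q)$ be the supremum of the expected net fare from a type $i$ request in period $t$, over random prices accepted with probability at most $q$. This function is concave and nondecreasing on $[0,1]$. It tends to $g_t^i(0)=0$ at zero because reservation prices have finite means. Hence

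$$g_t^i(q)=\int_0^q\varphi_t^i(u)\,du$$

for a nonnegative, nonincreasing function $\varphi_t^i$.

Let $U_t$ be $1-F_t^i$ evaluated at the customer's reservation price. Given the type, $U_t$ is uniform on $[0,1]$. The *value* of the request is $\varphi_t=\varphi_t^i(U_t)$, with $\varphi_t=0$ in an empty period. We write $\varphi(S)=\sum_{t\in S}\varphi_t$.

A *selection rule* selects each request, using independent coins, with a probability that depends only on $t$, its type, and $U_t$. Let $\mathrm{top}_R$ denote the sum of the $R$ largest entries of a list, or of all its entries if there are fewer.

**Lemma 1.**

(a) $E\max_S\{\varphi(S)-P(S)\}\ge1/2$.

(b) *Let a selection rule select the set $A$, and let $A_R$ consist of its first $R$ members. The supremum of the revenues of booking-limit strategies with limit $R$ is at least*

$$E\varphi(A_R)-\sum_{d\text{ hard}}H_d\,E\big(\mathrm{top}_R(X_{t,d}:t\in A)-1\big)^+.$$

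When large values contribute little, the arrivals are likely to contain a valuable set with a small penalty.

**Lemma 2.** *Let $0<\tau\le1/20$ and $\psi_t=\min\{\varphi_t,\tau\}$. Suppose that $\sum_tE(\varphi_t-\tau)^+\le\tau$. With probability at least $1/2$, some set $S$ of requests satisfies*

$$\psi(S)\ge\tfrac15,\qquad P(S)\le\tfrac14,\qquad \sum_{t\in S}EX_{t,d}\le2\quad\text{for every hard }d.$$

These two lemmas determine the worst case for static pricing.

**Proposition 1.** *For $H\ge1$, we have $H/72\le\rho_{\rm static}(H)\le6400H$.*

### 4.2. Pricing with a Booking Limit

The set in Lemma 2 depends on all the arrivals, and sets from different realizations may be dangerous to mix. We will show that, after a few bookings are removed, the overflow risk of such a set has one of only polynomially many descriptions in $H$. One description can then be chosen before sales begin.

Let $b=2^z$ be the least power of two with $b\ge2^{15}$ for which

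$$\kappa=b^{10},\qquad N=b^{\kappa/4}$$

satisfy $N\ge H^4$. If $b>2^{15}$, minimality gives $\kappa'\ln\kappa'<160\ln H$ for $\kappa'=\kappa/2^{10}$. Thus $\kappa=O(\log H/\log\log H)$ for $H\ge16$. Let $\mathcal G=\{0,1/N,\dots,1\}$.

For a finite measure $\nu$ on $[0,1]$, define

$$L_\nu(s)=\int(y-s)^+\,\nu(dy),\qquad \Psi_R(\nu)=E\big(\mathrm{top}_R(\mathcal P_\nu)-1\big)^+,$$

where $\mathcal P_\nu$ lists the points of a Poisson process with intensity $\nu$.

The first ingredient is that random thinning reduces overflow quadratically.

**Lemma 3.** *Let $X_1,\dots,X_n\in[0,1]$ be independent with $\sum_jEX_j\le2$. Let the $\xi_j$ be Bernoulli variables of mean $\alpha$, independent of each other and of the $X_j$. Then*

$$E\Big(\sum_j\xi_jX_j-1\Big)^+\le15\alpha^2\,E\Big(\sum_jX_j-1\Big)^+.$$

Replacing a set of bookings by a Poisson stream can greatly increase overflow, because the stream may repeat a booking. The next lemma shows that few bookings are responsible.

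**Lemma 4.** *Let $X_1,\dots,X_n\in\mathcal G$ be independent with $\sum_jEX_j\le2$, and let $R\in\{1,2,\dots,\infty\}$. There is a set $D$ of at most $\kappa(12+\ln\min\{R,\kappa\})$ indices such that the measure $\nu=(3b^2)^{-1}\sum_{j\notin D}\mathrm{Law}(X_j)$ satisfies*

$$\Psi_R(\nu)\le E\Big(\sum_{j=1}^nX_j-1\Big)^++\frac1N.$$

The last lemma counts the descriptions.

**Lemma 5.**

(a) *If $\eta\ge0$ and $L_\mu\le L_\nu+\eta$ on $[0,1]$, then $\Psi_R(\mu)\le\Psi_R(\nu)+\eta$.*

(b) *The finite measures on $\mathcal G$ with $L_\nu(0)\le1$ can be partitioned into at most $N^{12}$ cells such that $L_\mu\le4L_\nu+3/N$ on $[0,1]$ whenever $\mu$ and $\nu$ share a cell.*

**Theorem 1.** *There is an absolute constant $c>0$ with the following property. Every instance of Section 3 with penalty scale at most $H$, where $H\ge16$, has a booking-limit strategy with revenue at least*

$$c\,\frac{\log\log H}{\log H}\,\mathrm{OPT}.$$

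**Remark 1.** The prices of this strategy are nondecreasing in the number of accepted bookings, a property that DHL prove for PQ. The theorem does not assert that PQ or AQ attains the guarantee, and it does not give a polynomial-time method for finding the schedule. The constant $c$ supplied by the proof is very small, so the content of the theorem is its dependence on $H$.

## 5. Weight-Volume-based Pricing

We now show that moments cannot improve the order of Theorem 1. Section 5.1 constructs cargo types that have identical moments but differ in which other types they can safely accompany. Section 5.2 specifies their demand.

### 5.1. Cargo Types with Identical Moments

Fix an integer $K\ge2$ and put $n=4K^2$. The types are the sequences of length $1,\dots,K$ over $\{1,\dots,n\}$. Two types are *comparable* if one is a prefix of the other, with equality allowed.

**Lemma 6.** *There are positive, finitely supported weights $W_u$, a capacity $C_w$, and a rate $h_w$ with $h_wC_w\le(2K)^{320K}$ such that:*

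(a) *all types have the same first $K$ moments, and their coefficient of variation is at most $1/K$;*

(b) *two incomparable bookings have expected weight penalty at least $4n$;*

(c) *any collection of at most $n$ pairwise comparable bookings has expected weight penalty at most $1/2$.*

In the construction, a weight near a large integer $s$ has probability $\varepsilon^s$. All ways of filling the flight with two such weights are then equally likely, and larger totals are much rarer. Small shifts of the weights determine which pairs overflow.

### 5.2. Pricing with Higher-Order Information

An *$M$-state strategy* knows the periods of all earlier bookings and also keeps a memory state in $\{1,\dots,M\}$. Its price may depend on these data, the period, and the current type. After each period it updates its memory using the same data, the quoted price, and the outcome of that period. Prices and updates may use fresh randomness. No restriction is placed on computation.

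**Theorem 2.** *For every $K\ge2$ there is an instance with the weights of Lemma 6, time-homogeneous arrivals, and one reservation price distribution for all types and periods, such that*

$$\mathrm{OPT}\ge K/2$$

*and the penalty scale is at most $(2K)^{320K}$. On this instance, every $M$-state strategy has revenue at most*

$$4+4\sum_{r\ge1}\min\Big\{1,\frac{4M}{r!}\Big\}.\tag{1}$$

*In particular, every moment-based strategy of order at most $K$ has revenue less than $16$.*

**Corollary 1.** *As $H\to\infty$,*

$$\rho_{\mathcal C}(H)=\Theta\Big(\frac{\log H}{\log\log H}\Big)$$

*when $\mathcal C$ is the class of booking-limit strategies, quantity-based strategies, or moment-based strategies of any fixed order. For each fixed $a>0$, guaranteeing revenue $a\cdot\mathrm{OPT}$ at penalty scale at most $H$ with $M$-state strategies requires $M\ge H^{\Omega(a)}$.*

**Remark 2.** If sizes are deterministic, total weight and volume form an exact state. DHL's Theorem 2 extends this observation: at fixed penalty rates, the loss of WV vanishes with the uncertainty. Theorem 2 above shows that a small coefficient of variation alone gives no such protection when penalties grow. The construction uses specially designed discrete distributions, and it gives no lower bound for the normal distributions in DHL's experiments.

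## 6. Conclusions

For nonnegative sizes and linear penalties, counting the accepted bookings reduces the worst-case revenue ratio from order $H$ to order $\log H/\log\log H$. A single booking limit achieves this reduction. Expected weights, volumes, and any fixed number of further moments improve it by at most a constant factor. Any stronger guarantee for these state spaces must therefore restrict the instances or depend on another parameter.

Two questions remain. The first is whether polynomially many states in $H$, which we have shown to be necessary, also suffice for a constant ratio. The second is how Theorem 1 extends to general convex penalties.

## Appendix A. Proofs

We use three standard facts.

First, a convex function of a sum of nonnegative sizes is supermodular in the set of summands. Expected penalties are therefore monotone, supermodular, and superadditive on disjoint sets.

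Second, Bonferroni's inequality for independent events gives

$$\Big(\sum_jy_j-1\Big)^+\le\sum_{j<k}y_jy_k\qquad(0\le y_j\le1).\tag{2}$$

Third, let $Z\ge0$ be a function of independent variables. It is *self-bounding* if there are functions $Z_t$, not depending on variable $t$, with $0\le Z-Z_t\le1$ and $\sum_t(Z-Z_t)\le Z$. In that case,

$$\operatorname{Var}Z\le EZ,\qquad E\,b^{Z}\le e^{(b-1)EZ}\quad(b\ge1).\tag{3}$$

See Boucheron, Lugosi, and Massart (2013, Corollary 3.7 and Theorem 6.12).

Whenever we choose a set of requests, ties are broken in a fixed order.

### A.1. Proof of Lemma 1

For nonnegative $y_j$,

$$\Big(\sum_jy_j-C\Big)^+=\sum_j(y_j-C)^++\Big(\sum_j\min\{y_j,C\}-C\Big)^+.$$

Apply this identity in each hard dimension. In any other dimension, charging $h_d$ for the entire load overstates the penalty by at most $H_d\le1/4$. Thus, if $c(S)$ is the sum of the costs $c_i$ over $S$, the true expected penalty of $S$ lies in

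$$[\,c(S)+P(S)-1/2,\;\;c(S)+P(S)\,].\tag{4}$$

(a) Condition on the past and the current type. If the quoted price has acceptance probability $q$, then almost surely the customer books exactly when $U_t\le q$. The expected net fare is at most $g_t^i(q)$, which is the conditional expectation of $\varphi_t\mathbf 1\{U_t\le q\}$. By (4), a strategy that accepts the random set $S$ earns at most $E[\varphi(S)-P(S)]+1/2$. Since $\mathrm{OPT}=1$, part (a) follows.

(b) Let $q$ be the probability that the rule selects a type $i$ request in period $t$. Because $\varphi_t^i$ is nonincreasing, the expected selected value, given this type, is at most $g_t^i(q)$. Fix $\epsilon\in(0,1)$. Independently for each $(t,i)$, draw a random price with acceptance probability at most $q$ and expected net fare at least $(1-\epsilon)g_t^i(q)$. Impose the limit $R$.

Couple the two experiments, independently across periods, so that types agree and every customer willing to book is selected. Sales are then open in period $t$ whenever fewer than $R$ earlier requests were selected. Whether sales are open is independent of period $t$, so the expected net fares total at least $(1-\epsilon)E\varphi(A_R)$.

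The accepted bookings form a subset of $A$ with at most $R$ members. Their capped load is therefore at most the stated $\mathrm{top}_R$. Apply the upper bound in (4). The revenue of this randomized strategy is an average of revenues of deterministic booking-limit strategies. Letting $\epsilon\to0$ proves (b). ∎

### A.2. Proof of Lemma 2

Put $f(S)=\psi(S)-P(S)$ and $Z=\max_Sf(S)$, attained at $S^*$. Lemma 1(a) gives $EZ\ge1/2-\tau\ge0.45$.

Let $Z_t$ be the maximum over sets that omit $t$. Then $Z_t=Z$ for $t\notin S^*$. For $t\in S^*$,

$$0\le Z-Z_t\le f(S^*)-f(S^*\setminus\{t\})\le\tau.$$

Since $f$ is submodular and $f(\emptyset)=0$, these differences sum to at most $Z$. Hence $Z/\tau$ is self-bounding. By (3) and Chebyshev's inequality,

$$\Pr(Z<1/5)\le\Pr(Z<EZ/2)\le4\tau/EZ<1/2.$$

If $Z\ge1/5$, then $\psi(S^*)\ge1/5$, so some $S\subseteq S^*$ has $1/5\le\psi(S)\le1/4$. Superadditivity of $P$ and optimality of $S^*$ give

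$$f(S^*)\le f(S)+f(S^*\setminus S)\le f(S)+f(S^*).$$

Therefore $P(S)\le\psi(S)\le1/4$. For hard $d$, Jensen's inequality gives $H_d(\sum_{t\in S}EX_{t,d}-1)\le1/4$. As $H_d>1/4$, the mean load is at most $2$. ∎

### A.3. Proof of Proposition 1

*Upper bound.* Take $\tau=1/20$. We first find a selection rule with expected value at least $1/20$ and expected capped load at most $2$ in each hard dimension.

If the hypothesis of Lemma 2 holds, let $S$ be its set, or the empty set when none exists. Select request $t$ with the conditional probability that $t\in S$, given its type and $U_t$. This rule has the required properties.

Otherwise, let $\lambda=\sum_t\Pr(\varphi_t>\tau)$, and select each request with $\varphi_t>\tau$ with probability $1/(1+\lambda)$. The expected value is at least $\tau$, and the expected number selected is at most $1$.

Now multiply all selection probabilities by $\alpha=1/(160H)$. By (2) and independence, the expected overflow in each hard dimension is at most $(2\alpha)^2/2$. Lemma 1(b) with $R=\infty$ gives the lower bound $\alpha/20-4H\alpha^2=1/(6400H)$ on the best static revenue.

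*Lower bound.* Take one type with weight exactly $C_w$, and set $h_wC_w=H/2$ and $h_v=0$. Let the reservation fare per booking be uniform on $[1,2]$. In each of $T\ge\max\{2,H\}$ periods, a request arrives with probability $1/T$. Selling once at fare $1$ shows that $\mathrm{OPT}\ge1/2$, so the penalty scale is at most $H$.

A static strategy sells independently with probabilities $p_t\le1/T$. Put $\lambda=\sum_tp_t$. The probability of exactly two sales is at least

$$(1-1/T)^T\sum_{s<t}p_sp_t\ge(\lambda^2-\lambda/T)/8.$$

The revenue is thus at most $2\lambda-H(\lambda^2-\lambda/T)/16\le3\lambda-H\lambda^2/16\le36/H$. ∎

### A.4. Proof of Lemma 3

Fix values $x_j\in[0,1]$ with sum $y$. We claim that

$$E\Big(\sum_j\xi_jx_j-1\Big)^+\le3\alpha^2y(y-1)^+.\tag{5}$$

This is immediate for $y\le1$. For $y>2$, inequality (2) bounds the left side by $\alpha^2y^2/2\le\alpha^2y(y-1)$.

For $1<y\le2$, form three groups: the longest initial segment with sum at most $1$, the next item, and the rest. Each group has a sum $y_g\le1$. Its thinned sum lies in $[0,y_g]$ and has mean $\alpha y_g$. By convexity, replacing that thinned sum by $y_g$ times an independent Bernoulli variable of mean $\alpha$ cannot decrease the expected overflow. After these replacements, overflow requires two groups to be present, which has probability at most $3\alpha^2$. Its amount is at most $y-1$. This proves (5).

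Let $Y=\sum_jX_j$. On $\{Y>1\}$, condition on the terms up to the first partial sum that exceeds $1$. Let $o\in(0,1]$ be its excess. The remaining terms have total mean $\mu\le2$ and total variance at most $\mu$. The conditional mean of $Y-1$ is $o+\mu$, and its conditional second moment is at most

$$(o+\mu)^2+\mu\le4(o+\mu).$$

It follows that $E[Y(Y-1)^+]\le5E(Y-1)^+$. Taking expectations in (5) completes the proof. ∎

### A.5. Proof of Lemma 4

We use Lemma 5(a), whose proof does not depend on this lemma.

*Step 1: levels and deleted indices.* For integers $l\ge-\kappa$, put

$$d_l=\begin{cases}\min\{R,\lceil\kappa/|l|\rceil\},&l<0,\\ \kappa,&0\le l<10,\\ 0,&l\ge10.\end{cases}$$

With $R'=\min\{R,\kappa\}$,

$$\sum_ld_l\le11\kappa+\int_0^\kappa\min\{R',\kappa/x\}\,dx=\kappa(12+\ln R').$$

Let $s_l$ be the largest positive $s\in\mathcal G$ such that

$$\sum_{j\notin I}\Pr(X_j\ge s)\ge3b^{l+1}\quad\text{for every set }I\text{ with }|I|\le d_l.\tag{6}$$

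Set $s_l=0$ if there is no such $s$. Then $s_l=0$ for all large $l$.

The sequence $s_l$ is nonincreasing, because (6) at level $l+1$ implies (6) at level $l$. For $l\ne9$ this follows from $d_l\le d_{l+1}$. For $l=9$ it follows from $3b^{11}-\kappa\ge3b^{10}$.

If $s_l<1$, choose a set $D_l$ that witnesses the failure of (6) at $s_l+1/N$. Otherwise put $D_l=\emptyset$. The union $D=\bigcup_lD_l$ has the required size.

*Step 2: a dominating Poisson process.* Let $\Pi$ be a unit-rate Poisson counting process on $(0,\infty)$. Give size $s_l$ to its points in $(b^{l-1},b^l]$ for $l\ge-\kappa$, and size $1$ to its points in $(0,b^{-\kappa-1}]$. The positive sizes form a Poisson process with a finite intensity $\nu^*$. Its largest sizes occur first in time.

For positive $s\in\mathcal G$, let $l\ge-\kappa$ be the first level with $s_l<s$. The choice of $D_l$ gives

$$\nu([s,1])\le\frac{3b^{l+1}}{3b^2}=b^{l-1}=\nu^*([s,1]).$$

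Integrating yields $L_\nu\le L_{\nu^*}$, so $\Psi_R(\nu)\le\Psi_R(\nu^*)$.

If $l>-\kappa$, condition (6) holds for $s$ at level $l-1$. In every case, therefore,

$$\nu^*([s,1])\le b^{-\kappa-1}+\frac1{3b}\sum_j\Pr(X_j\ge s).$$

The sum $Y^*$ of all the sizes consequently has mean at most $1/2$. Its variance is at most its mean, so $E(Y^*)^2\le1$.

Let $G$ be the event that

$$\Pi(b^{-\kappa-1})=0,\qquad \Pi(b^l)\le\lceil\kappa/|l|\rceil\ \ (-\kappa\le l<0),\qquad \Pi(b^l)\le\kappa+b^{l+1}\ \ (l\ge0).$$

The first condition fails with probability at most $b^{-\kappa-1}$. Each negative level fails with probability at most $b^{-\kappa}$, since $\Pr(\Pi(x)\ge k)\le x^k$. By Markov's inequality for $b^{\Pi(b^l)}$, a level $l\ge0$ fails with probability at most

$$b^{-\kappa-b^{l+1}}e^{(b-1)b^l}\le b^{-\kappa}e^{-b^l}.$$

Hence $\Pr(G^c)\le(\kappa+1)b^{-\kappa}\le N^{-2}$.

*Step 3: the coupling.* Take independent exponential variables $e_j$ of mean one. Generate $X_j$ as a nonincreasing function of $e_j$ by the quantile transform. Since $1-e^{-x}\le x$, almost surely

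$$e_j\le\Pr(X_j\ge s)\quad\Longrightarrow\quad X_j\ge s.$$

Give each index an *exposure*, initially zero. Index $j$ *fires* when its exposure reaches $e_j$. At a time $x\in(b^{l-1},b^l]$ with $s_l>0$, call $j$ *eligible* if it has not fired and its exposure is below $\Pr(X_j\ge s_l)$.

Increase the exposure of the lowest eligible index at unit speed, and record a point whenever an index fires. When no index is eligible, including at times up to $b^{-\kappa-1}$ and at levels with $s_l=0$, record the points of an independent unit-rate Poisson process. By memorylessness, the recorded points have conditional intensity one at all times. They therefore form a unit-rate Poisson process, which we take as $\Pi$. An index that fires at level $l$ has $X_j\ge s_l$.

Suppose that $G$ holds. Consider a time $x$ at a level with $s_l>0$, before $R$ points have been recorded. The number of fired indices is at most $d_l+2b^{l+1}$. For $l<10$ this is immediate from $G$, and for $l\ge10$ it uses $\kappa\le b^{l+1}$. By (6),

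$$\sum_{j\text{ not fired}}\Pr(X_j\ge s_l)\ge3b^{l+1}-2b^{l+1}>x.$$

The total exposure is at most $x$, so an eligible index exists.

Thus, on $G$, each of the first $R$ points with positive size comes from a distinct index $j$, and $X_j$ is at least that size. By Cauchy–Schwarz,

$$\Psi_R(\nu^*)\le E\Big(\sum_jX_j-1\Big)^++E[Y^*\mathbf 1_{G^c}]\le E\Big(\sum_jX_j-1\Big)^++\frac1N.\qquad∎$$

### A.6. Proof of Lemma 5

(a) First let $\eta=0$. Add mass at zero so that the two measures have the same positive total mass. This changes neither $L$ nor $\Psi_R$. After normalization, $L_\mu\le L_\nu$ implies that every nondecreasing convex function on $[0,1]$ has no larger mean under $\mu$ than under $\nu$. The function $(\mathrm{top}_R-1)^+$ is nondecreasing and convex in each point. Conditioning on the number of points and replacing them one at a time proves the claim.

For general $\eta$, let $s_0\ge0$ be the least number with $L_\mu(s_0)\le\eta$. Cap every point of $\mathcal P_\mu$ at $s_0$. This removes at most $\eta$ from the expected total size. The capped intensity $\mu'$ has $L_{\mu'}=(L_\mu-\eta)^+\le L_\nu$, so the first case applies.

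(b) Put $u(s)=L_\nu(s)+1/N$ for $s\ge0$. This function is convex and nonincreasing, with values in $[1/N,2]$.

Start at $s_0=0$. At $s_j<1$, call a length $\ell\in\{1/N,2/N,4/N,\dots,1\}$ *admissible* if $u(s_j+\ell)\ge u(s_j)/2$. Let $\ell_j$ be the largest admissible length, or $1/N$ if there is none. Put $s_{j+1}=s_j+\ell_j$, and stop on reaching or passing $1$.

Every step except possibly the last has $u(s_{j+1})<\frac34u(s_j)$. This is clear if no length is admissible. Otherwise $2\ell_j$ is inadmissible, and the inequality follows from convexity at the midpoint. With $k=\log_2N\ge6$, there are at most $1+\log_{4/3}(2N)\le3k$ steps.

Next, $\ell_{j+1}\ge\ell_j/2$. Indeed, if $\ell_j>1/N$, the decrease of $u$ over step $j$ is at most $u(s_{j+1})$. By convexity, its decrease over the following interval of length $\ell_j/2$ is at most $u(s_{j+1})/2$.

Assign to $\nu$ the two integer sequences

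$$\big(j+\log_2(N\ell_j)\big)_j,\qquad\big(\lfloor\log_2u(s_j)\rfloor\big)_j.$$

The first is nondecreasing with values in $[0,4k-1]$. The second is nonincreasing with values in $[-k,1]$. There are at most $2^{p+q}$ sequences of length at most $p$ that are monotone in a given direction and take values in a given set of $q$ integers. Hence at most $2^{7k}2^{4k+2}\le N^{12}$ pairs occur. These pairs define the cells.

The pair determines all the $s_j$. At every grid point in $[s_j,s_{j+1})$, the value of $u$ lies between $u(s_j)/2$ and $u(s_j)$. The pair therefore determines $u$ within a factor of four on $\mathcal G$, including at $1$, where $u=1/N$. This gives the stated inequality on $\mathcal G$. It extends to $[0,1]$ because both sides are linear between grid points. ∎

### A.7. Proof of Theorem 1

Put

$$\tau=\frac1{600\kappa},\qquad\alpha=b^5\tau,\qquad\beta=\frac{\alpha}{3b^2}.$$

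The relations $H\le N^{1/4}$, $N=b^{\kappa/4}$, and $b\ge2^{15}$ give

$$\alpha^2=\tau/600,\qquad H/N\le\alpha^2/2,\qquad H\sqrt{2/N}\le1/12.\tag{7}$$

Let $B$ be the supremum of the revenues of booking-limit strategies. Since $\kappa=O(\log H/\log\log H)$, it suffices to prove $B\ge\tau$. Suppose that $B<\tau$.

*Step 1: large values contribute little.* Select the requests with $\varphi_t>\tau$ and take $R=1$. The penalty term in Lemma 1(b) vanishes. If $p$ is the probability of selecting any request, that lemma gives

$$B\ge p\tau+(1-p)\sum_tE(\varphi_t-\tau)^+.$$

Thus $\sum_tE(\varphi_t-\tau)^+<\tau$, and Lemma 2 applies.

Recall that $b=2^z$, and let $\tau_j=4^{-j}\tau$. For $0\le j<z$, class $j$ consists of the requests with $\tau_{j+1}<\psi_t\le\tau_j$, and we put $R_j=4^{j+2}$. Class $z$ consists of the remaining requests, and we put $R_z=\infty$.

*Step 2: few descriptions suffice.* Round each $X_{t,d}$ independently to one of its neighboring points $\widetilde X_{t,d}\in\mathcal G$, preserving its conditional mean. The conditional variance is at most $X_{t,d}/N$. By Jensen's inequality, rounding cannot decrease the penalty term in Lemma 1(b). Write

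$$L_{t,d}(s)=E(\widetilde X_{t,d}-s)^+,$$

which depends only on the type of request $t$.

Call a measure $\nu$ on $\mathcal G$ *$(j,d)$-safe* if $L_\nu(0)\le1$ and $H_d\Psi_{R_j}(\nu)\le6\alpha^2$. From each cell of Lemma 5(b) that contains a $(j,d)$-safe measure, fix one such measure as a representative. A *description* for class $j$ is a tuple $\sigma=(\nu_d)$ of representatives, one for each hard dimension. The descriptions do not depend on the arrivals, and each class has at most $N^{24}=b^{6\kappa}$ of them.

A set $S'$ of class $j$ requests *fits* $\sigma$ if

$$\beta\sum_{t\in S'}L_{t,d}(s)\le4L_{\nu_d}(s)+3/N\quad\text{for all }s\in[0,1]\text{ and all hard }d.\tag{8}$$

Let $Z_{j,\sigma}$ be the maximum of $\psi(S')$ over sets that fit $\sigma$. We claim that

$$\Pr\big(Z_{j,\sigma}\ge2^{-j}/20\text{ for some }j,\sigma\big)\ge1/2.\tag{9}$$

Fix arrivals for which the set $S$ of Lemma 2 exists. For some $j$, its class $j$ part $S_j$ has $\psi(S_j)\ge2^{-j}/10$, since these thresholds sum to less than $1/5$. For each hard $d$, the total rounding error has second moment at most $2/N$. By (7),

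$$H_d\,E\Big(\sum_{t\in S_j}\widetilde X_{t,d}-1\Big)^+\le\frac14+H\sqrt{2/N}\le\frac13.$$

Apply Lemma 4, with limit $R_j$, to the variables $\xi_t\widetilde X_{t,d}$ for $t\in S_j$, where the $\xi_t$ are independent Bernoulli variables of mean $\alpha$. We obtain a set $D_d$ and a measure $\nu'_d$ with

$$L_{\nu'_d}=\beta\sum_{t\in S_j\setminus D_d}L_{t,d}.$$

Lemmas 3 and 4 give $H_d\Psi_{R_j}(\nu'_d)\le5\alpha^2+H/N\le6\alpha^2$. Also $L_{\nu'_d}(0)\le2\beta\le1$. Thus $\nu'_d$ is $(j,d)$-safe. By Lemma 5(b), the set $S_j\setminus\bigcup_dD_d$ fits the description formed by the representatives of the cells of the $\nu'_d$.

We have $\ln R_j\le3+2j$ for $j<z$, and $\ln\kappa\le7z$. Hence $|D_d|\le\kappa(15+7j)\le15\kappa2^j$. The deleted requests have total $\psi$-value at most

$$30\kappa2^j\tau_j=2^{-j}/20.$$

This proves (9).

*Step 3: one description has large expected value.* Subsets of a fitting set also fit. Omitting period $t$ therefore lowers $Z_{j,\sigma}$ by at most $\psi_t\le\tau_j$ if $t$ belongs to the chosen maximizer, and by zero otherwise. So $Z_{j,\sigma}/\tau_j$ is self-bounding.

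If $EZ_{j,\sigma}\le2^{-j}/(40b)$, then (3) and Markov's inequality give

$$\Pr\big(Z_{j,\sigma}\ge2^{-j}/20\big)\le\exp\Big(\frac{2^{-j}}{\tau_j}\Big(\frac1{40}-\frac{\ln b}{20}\Big)\Big)\le b^{-15\kappa2^j}.$$

If this held for all $j$ and $\sigma$, the probability in (9) would be at most $\sum_{j\ge0}b^{6\kappa-15\kappa2^j}<1/2$. We can therefore fix $j$ and $\sigma=(\nu_d)$ with

$$EZ_{j,\sigma}>\frac{2^{-j}}{40b}\ge\frac1{40b^2}.$$

*Step 4: the strategy.* Let $S^*$ attain $Z_{j,\sigma}$. Select request $t$ with probability

$$\frac\beta8\,\Pr\big(t\in S^*\mid\text{its type and }U_t\big).$$

This is a selection rule, and almost surely it selects only class $j$ requests. Its selected set $A$ satisfies

$$E\psi(A)=\frac\beta8EZ_{j,\sigma}\ge\frac{b\tau}{960}\ge32\tau.$$

Use the limit $R_j$. If $j=z$, the first term in Lemma 1(b) is at least $32\tau$.

If $j<z$, then $E|A|\ge32\cdot4^j=2R_j$. Since $|A|$ is a sum of independent Bernoulli variables, Chebyshev's inequality gives $\Pr(|A|\ge R_j)\ge1-4/E|A|\ge7/8$. The first term is then at least $\frac78R_j\tau_{j+1}=3.5\tau$.

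It remains to bound the penalty. For hard $d$, define

$$\mu_d(\cdot)=2\sum_t\Pr(t\in A,\ \widetilde X_{t,d}\in\cdot).$$

Each period is selected with some probability $p\le1/2$, and $1-e^{-2p}\ge p$ in this range. Its selected size can therefore be coupled to a point of a Poisson process with twice its intensity. Doing this independently across periods gives

$$E\big(\mathrm{top}_{R_j}(\widetilde X_{t,d}:t\in A)-1\big)^+\le\Psi_{R_j}(\mu_d).$$

Taking expectations in (8) yields

$$L_{\mu_d}=\frac\beta4\,E\sum_{t\in S^*}L_{t,d}\le L_{\nu_d}+\frac1N.$$

By Lemma 5(a), the safety of $\nu_d$, and (7), the total penalty term is at most

$$2(6\alpha^2+H/N)\le13\alpha^2<\tau/2.$$

Lemma 1(b) now gives $B\ge3\tau$, a contradiction. ∎

### A.8. Proof of Lemma 6

Put

$$C=6K+3\le n,\qquad\delta=\frac1{4n},\qquad\omega=\frac\delta{2n},\qquad\varepsilon=n^{-20},$$

and set $C_w=C+\delta/2$ and $h_w=32n^2\varepsilon^{-C}$. Then

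$$h_wC_w\le n^{120K+65}\le n^{160K}=(2K)^{320K}.$$

For a type $u$ and $1\le l\le K$, put $\underline u_l=\overline u_l=u_l$ if $u$ has an $l$th entry. Otherwise put $\underline u_l=1$ and $\overline u_l=n$. Types $u$ and $v$ are comparable exactly when

$$\underline u_l\le\overline v_l\quad\text{and}\quad\underline v_l\le\overline u_l\qquad\text{for every }l.\tag{10}$$

Let $a_l=2K+1+l$. For each $l$, type $u$ has two *main atoms*:

| Atom | Weight | Nominal size | Probability |
|---|---|---|---|
| light $l$ | $a_l+\delta\underline u_l$ | $a_l$ | $\varepsilon^{a_l}$ |
| heavy $l$ | $C-a_l-\delta\overline u_l$ | $C-a_l$ | $\varepsilon^{C-a_l}$ |

Light nominal sizes lie in $[2K+2,3K+1]$, and heavy ones lie in $[3K+2,4K+1]$. Each weight is within $1/4$ of its nominal size.

The remaining probability is placed on the nodes $x_0=\omega$ and $x_j=j$ for $1\le j\le K$. Let $\mu_0$ be the distribution with mass $\varepsilon^{K+1}/2$ at each of $x_1,\dots,x_K$ and all its other mass at $x_0$. Let $\ell_0,\dots,\ell_K$ be the Lagrange basis polynomials for these nodes. Define

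$$\Pr(W_u=x_j)=\mu_0(\{x_j\})-\sum_{y\text{ main atom of }u}\Pr(W_u=y)\,\ell_j(y).\tag{11}$$

The nodes are at least $1/2$ apart, and all weights lie in $[0,n]$. Hence $|\ell_j(y)|\le(2n)^K$, and the sum in (11) has absolute value at most

$$2K\varepsilon^{2K+2}(2n)^K\le\varepsilon^{K+1}/2.$$

All masses are therefore nonnegative, and each of $x_1,\dots,x_K$ has mass at most $\varepsilon^{K+1}$.

(a) Every polynomial $p$ of degree at most $K$ satisfies $p(y)=\sum_jp(x_j)\ell_j(y)$. By (11), $Ep(W_u)=\int p\,d\mu_0$. Taking $p=1$ shows that we have defined a probability distribution. Taking monomials shows that the first $K$ moments do not depend on $u$.

Moreover, $\omega\le W_u\le n$ and $\Pr(W_u\ne\omega)\le n\varepsilon^2$. The coefficient of variation is thus at most $n^{3/2}\varepsilon/\omega=8n^{7/2}\varepsilon\le1/K$.

(b) If $u$ and $v$ are incomparable, then after exchanging them if necessary, $\underline u_l\ge\overline v_l+1$ for some $l$. With probability $\varepsilon^C$, the first booking takes its light atom $l$ and the second takes its heavy atom $l$. Their total weight is then at least $C+\delta$. The expected penalty is at least $h_w\varepsilon^C\delta/2=4n$.

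(c) Give each main atom an *exponent* equal to its nominal size. For $j\ge1$, give $x_j$ nominal size $j$ and exponent $K+1$. Give $x_0$ nominal size and exponent zero. An outcome with exponent $e$ has probability at most $\varepsilon^e$.

Consider at most $n$ pairwise comparable bookings whose outcomes have total exponent at most $C$. At most two main atoms occur, since three would have total exponent at least $6K+6$. The outcomes equal to $\omega$ contribute at most $\delta/2$ to the weight.

If the total nominal size is at most $C-1$, the total weight is at most $C-1/2+\delta/2<C_w$. Otherwise the total nominal size and the total exponent both equal $C$. None of $x_1,\dots,x_K$ can then occur. The main atoms must be a light atom $l$ of some type $u$ and a heavy atom $l$ of some type $v$. By (10), the total weight is at most

$$C+\delta(\underline u_l-\overline v_l)+\delta/2\le C_w.$$

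Overflow therefore requires total exponent at least $C+1$. Every positive exponent is at least $K+1$, so some collection of at most six outcomes already has total exponent at least $C+1$. There are at most $(3Kn+1)^6\le n^{12}$ ways to specify such a collection of bookings and outcomes. The overflow probability is thus at most $n^{12}\varepsilon^{C+1}$.

The total weight never exceeds $n^2$. The expected penalty is at most

$$h_w\,n^{14}\varepsilon^{C+1}=32n^{-4}\le1/2.\qquad∎$$

### A.9. Proof of Theorem 2

Use the weights, capacity, and penalty rate of Lemma 6. Set $V_u=\gamma W_u$ and $h_v=0$. All types have the same expected chargeable weight $Q$. Let reservation prices be uniform on $[1/Q,2/Q]$. Thus fare $1$ is always accepted, and no accepted fare exceeds $2$.

Take any horizon $T\ge m$. In every period, each type arrives with probability $1/(KT)$. For a fixed type $v$, a period brings a prefix of $v$ with probability at most $1/T$. Consequently,

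$$\Pr(\text{at least }r\text{ requests are prefixes of }v)\le\binom TrT^{-r}\le\frac1{r!}.\tag{12}$$

*The optimal revenue.* Offer fare $1$ only to the types that extend the last accepted type by one entry, starting with the types of length one. Stop after $K$ bookings. Until then, each period gives a booking with probability $n/(KT)$. With an unlimited horizon, the expected time to finish would be $K^2T/n=T/4$. By Markov's inequality, the strategy finishes with probability at least $3/4$. Lemma 6(c) gives

$$\mathrm{OPT}\ge3K/4-1/2\ge K/2\ge1.$$

In particular, the penalty scale is at most $h_wC_w\le(2K)^{320K}$.

Now fix an $M$-state strategy, and let $S$ be its set of bookings. Call a set of bookings a *chain* if its types are pairwise comparable.

*Long chains are unlikely.* Let $\mathcal E_r$ be the event that there are at least $r+1$ bookings and that the first $r$ are prefixes of booking $r+1$.

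Condition on the periods $\mathbf t=(t_1,\dots,t_r)$ of the first $r$ bookings and on the memory state $s$ after period $t_r$. The next booking is then independent of the earlier types. Let $p(v\mid\mathbf t,s)$ be the probability that it exists and has type $v$. For fixed $\mathbf t$ and $v$, the unconditional probability that all of the periods $t_1,\dots,t_r$ bring prefixes of $v$ is at most $T^{-r}$. Therefore

$$\Pr(\mathcal E_r)\le\sum_{\mathbf t}\sum_{s=1}^M\sum_vT^{-r}p(v\mid\mathbf t,s)\le M\binom TrT^{-r}\le\frac M{r!}.\tag{13}$$

For fixed $a$ and $k$, the probability that booking $a$ is followed by $k$ bookings that are prefixes of it is at most $1/k!$. This follows by conditioning on the history through booking $a$ and applying (12) to the later arrivals.

Suppose that the first $2r$ bookings exist and form a chain, and let a longest one occupy position $a$. If $a>r$, then $\mathcal E_{a-1}$ occurs. If $a\le r$, booking $a$ is followed by $2r-a\ge r$ of its prefixes. Summing over $a$ gives

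$$\Pr(S\text{ is a chain and }|S|\ge2r)\le(M+1)\sum_{k\ge r}\frac1{k!}\le\frac{4M}{r!}.$$

Outcomes in which $S$ is a chain thus contribute at most

$$2E\big[|S|\,\mathbf 1\{S\text{ is a chain}\}\big]\le2+4\sum_{r\ge1}\min\{1,4M/r!\}\tag{14}$$

to the revenue.

*Other outcomes contribute little.* Let $\Lambda$ be the largest number of requests that are prefixes of one type of length $K$. There are $n^K$ such types. By (12) and $n!\ge n^{n/2}$,

$$E(\Lambda-n)^+\le n^K\sum_{k>n}\frac1{k!}\le\frac{n^K}{n!}\le1.$$

If $S$ is not a chain, choose a maximal family of $g\ge1$ disjoint incomparable pairs in $S$. The remaining bookings form a chain, so $|S|\le2g+\Lambda$. By superadditivity and Lemma 6(b), the expected penalty is at least $4ng$. Conditional on the sales history, the revenue is at most

$$2(2g+\Lambda)-4ng\le2(\Lambda-n)^+.$$

These outcomes contribute at most $2$. Adding (14) proves (1).

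Finally, all types have the same weight and volume moments up to order $K$. A moment-based strategy of order at most $K$ therefore learns only the periods of earlier bookings, so it is a $1$-state strategy. For $M=1$, expression (1) equals $12+16(e-5/2)<16$. ∎

### A.10. Proof of Corollary 1

Theorem 1 gives the upper bound for booking-limit strategies, and hence for the larger classes.

For large $H$, take the largest $K$ with $(2K)^{320K}\le H$. Then $K=\Theta(\log H/\log\log H)$. Once $K$ is at least the fixed moment order, Theorem 2 gives a ratio of at least $K/32$ for moment-based strategies, and hence for the smaller classes.

For the last assertion, let $r_0$ be the least integer with $r_0!\ge4M$. Expression (1) is at most $4r_0+8$, which is $O(\log M/\log\log M)$ as $M\to\infty$. Earning $a\cdot\mathrm{OPT}$ on the instance of Theorem 2 requires $r_0\ge aK/8-2$. For fixed $a$ and large $H$, it follows that

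$$\ln(4M)>\ln\big((r_0-1)!\big)=\Omega(aK\log K)=\Omega(a\log H).\qquad∎$$
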